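# The Fourier Structure of Quantum Signal Processing Calibration through a Telescoping Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Gross and Niu showed that a periodic circuit places the swap angle $\theta$ of a two-qubit gate in the amplitudes of a finite Fourier series, and the single-qubit phase $\varphi$ in its phases. From this they derived a phase estimator whose variance decays as $d^{-4}$ at depths $d\ll1/\theta$. We give a short proof of their structure theorem, using a telescoping identity for plane rotations and Parseval's identity. The resulting error bound has the optimal order $d^2\theta^3$ and holds at every depth. We also reprove their signal-to-noise and variance theorems, the former without its smallness hypothesis.

## 1 Introduction

Repeating a quantum gate amplifies its small coherent errors, but the measured signal usually mixes all the gate parameters. Quantum signal processing calibration (QSPC), introduced by Dong, Gross and Niu [1], separates them by inserting a tunable $Z$-rotation after each gate and taking a Fourier transform in the rotation angle. The analysis in [1] solves the circuit in Chebyshev polynomials and then expands the solution. We show that the separation follows from how the signal changes across a single layer, with no need to solve the circuit.

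### 1.1 Main results

On its single-excitation subspace, the FsimGate is, up to a global phase,

$$
U=\begin{pmatrix} e^{-i\varphi}\cos\theta & -ie^{i\chi}\sin\theta\\ -ie^{-i\chi}\sin\theta & e^{i\varphi}\cos\theta\end{pmatrix}.
$$

The QSPC circuit is $(e^{i\omega Z}U)^d$, where $Z=\operatorname{diag}(1,-1)$. Let $p_X(\omega)$ and $p_Y(\omega)$ be the probabilities of the logical outcome $0$ for the inputs $(|0\rangle+|1\rangle)/\sqrt2$ and $(|0\rangle+i|1\rangle)/\sqrt2$. The reconstructed function is

$$
\mathfrak h(\omega)=p_X(\omega)-\tfrac12+i\left(p_Y(\omega)-\tfrac12\right).
$$

The main theorem, on which the rest of the analysis rests, is [1, Theorem 2]. We prove it in the following explicit form.

**Theorem 1 (Structure of QSPC).** *For every $d\ge1$ there are real numbers $\tilde c_k$, depending only on $d$ and $\theta$, such that*

$$
\mathfrak h(\omega)=\sum_{k=-d+1}^{d-1}c_ke^{2ik\omega},\qquad c_k=ie^{-i\chi}e^{-i(2k+1)\varphi}\,\tilde c_k. \tag{1}
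$$

*If $\cos\theta\ne0$, then for all $|k|\le d-1$,*

$$
\left|\tilde c_k-\mathbf 1_{k\ge0}\tan\theta\right|\le d^2\sin^2\theta\,|\tan\theta|. \tag{2}
$$

*In particular, $c_k=ie^{-i\chi}e^{-i(2k+1)\varphi}\theta+O(d^2|\theta|^3)$ for $0\le k\le d-1$ and $|\theta|\le1$, with an absolute constant.*

The remainder is written in [1] as $\max\{O(\theta^3),O((d\theta)^5)\}$. The constant in its first term is of order $d^2$ (see [1, Theorem 13]), and Remark 8 shows that this is unavoidable. Theorem 1 therefore recovers the first term and removes the second.

In the experiment, each of the two probabilities is estimated from $M$ independent shots at each angle $\omega_j=j\pi/(2d-1)$, $0\le j\le 2d-2$. By (1), the discrete Fourier transform of the data returns $c_k^{\exp}=c_k+v_k$, where $v_k$ is a sampling error of mean zero.

**Theorem 2 (Signal-to-noise ratio).** *If $\cos\theta\neq0$ and $0\le k\le d-1$, then*

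$$
\frac{|c_k|^2}{\mathbb E|v_k|^2}\ \ge\ 2(2d-1)M\sin^2\theta\left(1-\tfrac43d^2\sin^2\theta\right).
$$

This implies [1, Theorem 4], which assumes $d^5\theta^4\ll1$ and has the smaller last factor $1-\frac43(d\theta)^2(1+3d^3\theta^2)$.

**Definition 3 (QSPC-F estimators [1]).** For $0\le k\le d-2$, put $\Delta_k=\arg\big(c_k^{\exp}\overline{c_{k+1}^{\exp}}\big)\in(-\pi,\pi]$. Let $\mathfrak D$ be the tridiagonal matrix of size $d-1$ with $2$ on the diagonal and $-1$ next to it, and let $\vec 1$ be the all-one vector. Then

$$
\hat\theta=\frac1d\sum_{k=0}^{d-1}|c_k^{\exp}|,\qquad \hat\varphi=\frac12\,\frac{\vec1^{\,\top}\mathfrak D^{-1}\vec\Delta}{\vec1^{\,\top}\mathfrak D^{-1}\vec1}.
$$

The data determine $\varphi$ only modulo $\pi$, so we take $|\varphi|<\pi/2$. For $\varphi=\pi/2$, the same argument applies once the branch cut in $\Delta_k$ is moved away from $2\varphi$.

**Theorem 4 (Variance of the estimators).** *Let $d\ge2$, $0<d\theta\le\frac12$ and $|\varphi|<\pi/2$. The first-order Taylor expansions of the estimators in the sampling errors are*

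$$
\hat\theta=\theta_0+L_\theta+R_\theta,\qquad \hat\varphi=\varphi+L_\varphi+R_\varphi,
$$

*where $\theta_0=\theta+O(d^2\theta^3)$ is deterministic and $R_\theta,R_\varphi$ are second-order remainders. The linear terms have mean zero and satisfy, with absolute constants,*

$$
\operatorname{Var}L_\theta=\frac{1+O(d^2\theta^2)}{4Md(2d-1)},\qquad
\operatorname{Var}L_\varphi=\frac{3\,(1+O(d^2\theta^2))}{4Md(2d-1)(d^2-1)\theta^2}. \tag{3}
$$

This is [1, Theorem 6]: for $d\theta\ll1$, and with higher-order remainders neglected, the estimators are unbiased with variances approximately $1/(8Md^2)$ and $3/(8Md^4\theta^2)$. Appendix A goes beyond that statement by bounding the neglected remainders. It is not used for Theorems 1, 2 or 4.

### 1.2 Background and related works

The only earlier proof of these results that we know is the one in [1], which is retained in the later version [2]. The method is applied to Hamiltonian learning in [3].

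For the structure theorem, [1] starts from the polynomial representation of symmetric quantum signal processing and finds the polynomials by induction. It then expands them in $\cos\theta$, computes the Fourier series of derivatives of Chebyshev polynomials, and bounds the Taylor remainder by the Markov brothers' inequality [1, Section 3]. Section 3 below uses none of these steps. For the variances, [1] makes a normal approximation and bounds three covariance matrices entry by entry, assuming also $d^3\theta^2\le1$ [1, Lemmas 14 and 16, Corollary 17]. We replace this by one use of discrete orthogonality.

Several of our ingredients are classical.

- The recursion (4) is the Shinnar–Le Roux recursion of magnetic resonance [4]. It is also the $\mathrm{SU}(2)$ nonlinear Fourier series of a constant sequence. Alexis, Mnatsakanyan and Thiele [5] connected such series with quantum signal processing.
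- Identity (7) is an exact discrete analogue of the integrated Bloch equation that underlies the small-tip-angle approximation [6].
- Controlling energy through an extreme coefficient, as in (8), is the idea behind the nonlinear Plancherel inequality [5, (3.14)–(3.17)].
- Lemma 7 uses the standard expression of an $\mathrm{SU}(2)$ character as a sum of diagonal Wigner matrix elements.
- The linearization of phase noise is due to Tretter [7]. The phase estimator and its parabolic weights are due to Kay [8].

Our contribution is the observation that (7) and (8) together prove the structure theorem, along with the shorter error analysis.

### 1.3 Discussion and open questions

We treat the ideal circuit with sampling error. The Cramér–Rao analysis, peak fitting and hardware noise models of [1] are not revisited. Identity (7) remains exact when $d\theta$ is of order one. It would be interesting to know whether it gives an equally direct account of the transition from $d^{-4}$ to $d^{-3}$ variance described in [1].

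## 2 Preliminaries

Throughout,

$$
x=\cos\theta,\qquad s=\sin\theta,\qquad z=e^{2i(\omega-\varphi)},\qquad \kappa=ie^{-i(\chi+\varphi)},\qquad N=2d-1.
$$

For a Laurent polynomial $f$ on the circle $|z|=1$, we write $[z^j]f$ for its $j$-th coefficient and $\langle f\rangle$ for its mean. We use the bound $|[z^j]f|\le\langle|f|\rangle$ and Parseval's identity $\langle|f|^2\rangle=\sum_j|[z^j]f|^2$.

## 3 Fourier structure of the periodic circuit

This section contains the whole proof of Theorem 1.

### 3.1 Exact representation of the signal

Up to a global phase, one layer of the circuit is

$$
e^{i(\omega-\varphi)}e^{i\omega Z}U=\begin{pmatrix}xz&\bar\kappa sz\\-\kappa s&x\end{pmatrix}.
$$

Write the first row of its $n$-th power as $(A_n,\bar\kappa B_n)$. Then $|A_n|^2+|B_n|^2=1$, and

$$
A_{n+1}=xzA_n-sB_n,\qquad B_{n+1}=szA_n+xB_n,\qquad (A_0,B_0)=(1,0). \tag{4}
$$

By induction, $A_n$ and $B_n$ are real linear combinations of $z,\dots,z^n$ for $n\ge1$, and $[z^n]A_n=x^n$.

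A circuit with first row $(a,b)$ has $p_X=\frac12|a+b|^2=\frac12+\operatorname{Re}(a\bar b)$ and $p_Y=\frac12|a+ib|^2=\frac12+\operatorname{Im}(a\bar b)$. Hence

$$
\mathfrak h=\kappa\,A_d\overline{B_d}. \tag{5}
$$

Setting $\tilde c_k=[z^k]\,A_d\overline{B_d}$ proves (1).

**Lemma 5 (Telescoping identity).** *If $x\ne0$, then*

$$
A_{n+1}\overline{B_{n+1}}-zA_n\overline{B_n}=\tan\theta\,\left(1-|B_n|^2-|B_{n+1}|^2\right), \tag{6}
$$

*and consequently*

$$
A_d\overline{B_d}=\tan\theta\sum_{n=0}^{d-1}z^{d-1-n}\left(1-|B_n|^2-|B_{n+1}|^2\right). \tag{7}
$$

*Proof.* From (4), we have $xA_{n+1}=zA_n-sB_{n+1}$ and $xB_n=B_{n+1}-szA_n$. Therefore

$$
xA_{n+1}\overline{B_{n+1}}=zA_n\overline{B_{n+1}}-s|B_{n+1}|^2,\qquad
xzA_n\overline{B_n}=zA_n\overline{B_{n+1}}-s|A_n|^2.
$$

Subtracting and using $|A_n|^2=1-|B_n|^2$ gives (6). Multiplying (6) by $z^{d-1-n}$ and summing gives (7). ∎

### 3.2 Estimating the Fourier coefficients

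*Proof of (2).* Since $[z^n]A_n=x^n$, Parseval's identity gives, for every $j$,

$$
\left|[z^j]\,|B_n|^2\right|\le\langle|B_n|^2\rangle=1-\langle|A_n|^2\rangle\le1-x^{2n}\le ns^2. \tag{8}
$$

Take the coefficient of $z^k$ in (7). The constant terms $1$ in the parentheses contribute $\mathbf 1_{k\ge0}\tan\theta$. By (8), the other terms contribute at most

$$
|\tan\theta|\sum_{n=0}^{d-1}(2n+1)s^2=d^2s^2|\tan\theta|
$$

in absolute value. This completes the proof of Theorem 1. ∎

## 4 Estimation under Monte Carlo sampling error

We first compute the variance of an arbitrary linear function of the sampling errors. We then deduce Theorems 4 and 2.

### 4.1 Variance of the sampling error

**Lemma 6.** *For every $w\in\mathbb C^d$,*

$$
(1-4d^2\theta^2)\frac{\|w\|_2^2}{4MN}\le\operatorname{Var}\Big(\operatorname{Re}\sum_{k=0}^{d-1}w_kv_k\Big)\le\frac{\|w\|_2^2}{4MN}.
$$

*In particular, $\mathbb E|v_k|^2\le1/(2MN)$.*

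*Proof.* Let $u_j$ be the error in the measured value of $\mathfrak h(\omega_j)$, so that $v_k=N^{-1}\sum_je^{-2ik\omega_j}u_j$. The $2N$ real and imaginary parts of the $u_j$ are independent and centered. Each has variance $\big(\frac14-(p-\frac12)^2\big)/M$, where $p$ is the probability being estimated.

By (4), $|B_{n+1}|\le|s|+|B_n|$. Thus (5) gives $|p-\frac12|\le|\mathfrak h|\le|B_d|\le d|\theta|$, and each variance lies between $(1-4d^2\theta^2)/(4M)$ and $1/(4M)$.

Put $W_j=N^{-1}\sum_kw_ke^{-2ik\omega_j}$. Then

$$
\operatorname{Re}\sum_kw_kv_k=\sum_j\left(\operatorname{Re}W_j\operatorname{Re}u_j-\operatorname{Im}W_j\operatorname{Im}u_j\right),
$$

and $\sum_j|W_j|^2=\|w\|_2^2/N$ by discrete orthogonality. Adding variances proves the bounds. Applying the upper bound to $\operatorname{Re}v_k$ and $\operatorname{Re}(-iv_k)$ gives the last claim. ∎

### 4.2 Variance of the estimators

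*Proof of Theorem 4.* For $0\le k\le d-1$, (2) gives $\tilde c_k\ge\frac34\theta$ and $\tilde c_k=\theta(1+O(d^2\theta^2))$. Put $\varepsilon_k=v_k/c_k$ and $\alpha_k=\arg(1+\varepsilon_k)$. Whenever all $|\alpha_k|<\pi/2-|\varphi|$, which holds near $v=0$, (1) gives

$$
\Delta_k=2\varphi+\alpha_k-\alpha_{k+1}.
$$

The sequence $m_k=\frac12(k+1)(d-1-k)$ has second difference $-1$ and vanishes at $k=-1$ and $k=d-1$. Hence $\mathfrak D^{-1}\vec1=(m_0,\dots,m_{d-2})^\top$, and its entries sum to $d(d^2-1)/12$. Summing by parts in the definition of $\hat\varphi$, we obtain

$$
\hat\theta=\frac1d\sum_{k=0}^{d-1}\tilde c_k|1+\varepsilon_k|,\qquad
\hat\varphi=\varphi+\sum_{k=0}^{d-1}\lambda_k\arg(1+\varepsilon_k),\qquad
\lambda_k=\frac{3(d-1-2k)}{d(d^2-1)}. \tag{9}
$$

Near zero, $|1+\varepsilon|=1+\operatorname{Re}\varepsilon+O(|\varepsilon|^2)$ and $\arg(1+\varepsilon)=\operatorname{Im}\varepsilon+O(|\varepsilon|^2)$. Therefore $\theta_0=d^{-1}\sum_k\tilde c_k=\theta+O(d^2\theta^3)$, and

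$$
L_\theta=\operatorname{Re}\sum_k\frac{\tilde c_k}{d\,c_k}v_k,\qquad
L_\varphi=\operatorname{Re}\sum_k\frac{-i\lambda_k}{c_k}v_k.
$$

Both have mean zero. Since $\sum_k(d-1-2k)^2=d(d^2-1)/3$, their weight vectors have squared norms

$$
\frac1d\qquad\text{and}\qquad\sum_k\frac{\lambda_k^2}{\tilde c_k^2}=\frac{3\,(1+O(d^2\theta^2))}{d(d^2-1)\theta^2}.
$$

Lemma 6 now gives (3). ∎

### 4.3 Signal-to-noise ratio

Theorem 1 and Lemma 6 already give Theorem 2 with $2$ in place of $\frac43$. The following refinement of (8) supplies the better constant.

**Lemma 7.** *For $n\ge1$ we have $B_n=sz\sum_{l=0}^{n-1}\beta_lz^l$ with $\beta_l\in[-1,1]$. Consequently, $[z^j]\,|B_n|^2\le s^2\max(n-|j|,0)$ for all $n\ge0$.*

*Proof.* Let $G=\begin{pmatrix}x&-s\\s&x\end{pmatrix}$, and let the unitary $V=G\operatorname{diag}(z,1)$ have eigenvalues $\mu,\nu$. By (4) and the Cayley–Hamilton theorem,

$$
B_n=\langle1|V^n|0\rangle=sz\sum_{l=0}^{n-1}\mu^l\nu^{n-1-l}.
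$$

The sum is the trace of $V^{\otimes(n-1)}$ on the symmetric subspace. Compute this trace in the orthonormal basis $e_0,\dots,e_{n-1}$, where $e_l$ is the uniform superposition of the strings with $l$ zeros. The result is $\sum_l\beta_lz^l$, with $\beta_l=\langle e_l|G^{\otimes(n-1)}|e_l\rangle\in[-1,1]$.

Finally, $[z^j]\,|B_n|^2$ is $s^2$ times a sum of $\max(n-|j|,0)$ products $\beta_l\beta_{l+|j|}$. ∎

*Proof of Theorem 2.* Put $r=d-1-k$. By (7), $\tilde c_k=y\tan\theta$, where

$$
y=1-\sum_{n=0}^{d-1}[z^{n-r}]\left(|B_n|^2+|B_{n+1}|^2\right).
$$

Apply Lemma 7 to the sum. Each term with $n\ge r$ is at most $(2r+1)s^2$. The terms with $n<r$ total at most

$$
s^2\sum_{n=0}^{r-1}\big(\max(2n-r,0)+\max(2n-r+1,0)\big)=\tfrac12r(r-1)s^2.
$$

Thus $y\ge1-Ks^2$, where

$$
K=(2r+1)(d-r)+\tfrac12r(r-1)=\tfrac23d^2+\tfrac38-\tfrac32\left(r+\tfrac12-\tfrac23d\right)^2.
$$

Since $y^2/x^2\ge2y-x^2$, we conclude that

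$$
|c_k|^2=\frac{s^2y^2}{x^2}\ge s^2\left(1-(2K-1)s^2\right)\ge s^2\left(1-\tfrac43d^2s^2\right).
$$

Combining this with $\mathbb E|v_k|^2\le1/(2MN)$ proves the theorem. ∎

**Remark 8.** Fix $d$ and let $\theta\to0$. Every $\beta_l$ tends to $1$, so the same computation gives $\tilde c_k=\theta-(K-\frac13)\theta^3+o(\theta^3)$. At $k=0$ we have $K=d(d+1)/2$. The order $d^2\theta^3$ in Theorem 1 is therefore optimal.

## Appendix A. Bounding the neglected remainders

Let $S=dM\theta^2$, which is the order of the signal-to-noise ratio. We show that (3) describes the full estimators once $S$ is large compared with $\log d$. Some growth of $S$ is to be expected, since Kay's estimator is inconsistent at a fixed signal-to-noise ratio in Gaussian noise [9].

We use two standard inequalities for independent random variables [10, Theorems 2.8 and 3.1].

- **Hoeffding.** A sum of independent centered variables, with ranges of lengths $\ell_i$, exceeds $t$ in absolute value with probability at most $2\exp(-2t^2/\sum_i\ell_i^2)$.
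- **Efron–Stein.** A square-integrable function $F$ of independent variables satisfies $\operatorname{Var}F\le\frac12\sum_i\mathbb E(F-F^{(i)})^2$, where $F^{(i)}$ is obtained by independently resampling the $i$-th variable.

**Theorem 9.** *Under the hypotheses of Theorem 4, there is a constant $C_\varphi$ such that, if $S\ge C_\varphi\log d$, then*

$$
\frac{\operatorname{Var}\hat\theta}{\operatorname{Var}L_\theta}=1+O(S^{-1/2}),\qquad
\frac{\operatorname{Var}\hat\varphi}{\operatorname{Var}L_\varphi}=1+O(S^{-1/2}),
$$

*and $\mathbb E\hat\theta=\theta_0+O(\theta/S)$, $\mathbb E\hat\varphi=\varphi+O(1/(dS))$. All constants depend only on $\varphi$.*

*Proof.* Let $(L,R)$ be either $(L_\theta,R_\theta)/\theta$ or $d\,(L_\varphi,R_\varphi)$. Since $|B_d|\le\frac12$, (5) gives $|\mathfrak h|^2=|B_d|^2(1-|B_d|^2)\le\frac3{16}$. The lower bound in Lemma 6 therefore also holds with the factor $\frac14$, so $\operatorname{Var}L$ is comparable to $1/(dS)$. By the triangle inequality for standard deviations, it suffices to prove

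$$
\mathbb ER=O(1/S),\qquad\operatorname{Var}R=O\big(1/(dS^2)\big). \tag{10}
$$

*Truncation.* Choose $\eta\in(0,\frac12]$ so that $|\arg(1+\varepsilon)|<\pi/2-|\varphi|$ for $|\varepsilon|\le\eta$. Set $C_\varphi=32/\eta^2$ and $T=\max_k|\varepsilon_k|$. When $T\le\eta$, (9) gives $R=\sum_kw_kf(\varepsilon_k)$ with real weights $w_k=O(1/d)$. Here $f(\varepsilon)$ is $|1+\varepsilon|-1-\operatorname{Re}\varepsilon$ or $\arg(1+\varepsilon)-\operatorname{Im}\varepsilon$, respectively.

Modify $f$ outside the disc $|\varepsilon|\le\eta$ so that it is smooth and compactly supported, and put $F=\sum_kw_kf(\varepsilon_k)$. Then $R=F$ when $T\le\eta$. Otherwise $|R-F|=O(dT)$, by the formula for $\hat\theta$ in (9) and the bound $|\hat\varphi|\le\pi/2$.

Each of $\operatorname{Re}v_k$ and $\operatorname{Im}v_k$ is a sum over $2MN$ shots, with ranges of length at most $1/(MN)$. Hoeffding's inequality and $|c_k|\ge\frac34\theta$ give $\mathbb P(T>t)\le4d\,e^{-St^2/4}$. Integrating this tail,

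$$
\mathbb E(R-F)^2=O\big(d^3e^{-S\eta^2/4}\big)=O\big(1/(dS^2)\big),
$$

because $e^{-S\eta^2/8}\le d^{-4}$. It remains to prove (10) for $F$.

*Mean.* We have $f(\varepsilon)=O(|\varepsilon|^2)$, and $\mathbb E|\varepsilon_k|^2=O(1/S)$ by Lemma 6. Hence $\mathbb EF=O(1/S)$.

*Variance.* Write $f(\varepsilon_k+\delta)=f(\varepsilon_k)+\operatorname{Re}(\gamma_k\delta)+O(|\delta|^2)$, where $\gamma_k=O(|\varepsilon_k|)$. Resampling one shot at $\omega_j$ changes each $\varepsilon_k$ by $\zeta e^{-2ik\omega_j}/(MNc_k)$, where $|\zeta|\le1$ and $\zeta$ does not depend on $k$. So $F$ changes by at most

$$
\frac1{MN}\Big|\sum_k\frac{w_k\gamma_k}{c_k}e^{-2ik\omega_j}\Big|+O\big((MN\theta)^{-2}\big).
$$

Square this and sum over the $2M$ shots at each of the $N$ angles. The Efron–Stein inequality and discrete orthogonality give

$$
\operatorname{Var}F=O\Big(\frac1{MN\theta^2}\sum_kw_k^2\,\mathbb E|\varepsilon_k|^2+\frac1{(MN)^3\theta^4}\Big)=O\Big(\frac1{dS^2}\Big).\qquad∎
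$$
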